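# The Pandora's Box Gittins Index under Correlated Priors and Almost-sure Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pandora's Box Gittins index (PBGI) is an acquisition function for Bayesian optimization with evaluation costs. Xie et al. proved that it is Bayesian-optimal when function values are independent and the budget holds in expectation. In practice, it is run with correlated priors and a fixed budget. We prove guarantees for both settings. They compare PBGI with the fully adaptive optimal policy and do not depend on the number of candidate points. For Gaussian priors with square-summable partial correlations, PBGI matches the optimal value under budget $B$, up to a polynomially small error, using expected budget $O(B\log B)$. For well-conditioned Gaussian priors with unit variances and costs, PBGI with exactly $B$ evaluations is within $(\log\log B+O(1))/\sqrt{2\log B}$ of optimal. A single construction shows that the first bound has the right order and the second has the right leading constant. For arbitrary priors made of independent blocks, we find the exact budget factor, and blocks of size one give back the theorem of Xie et al.

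## 1 Introduction

Bayesian optimization searches for a large value of an expensive function by using a prior to decide where to evaluate next. When evaluations have costs, the best policy solves a dynamic program that is usually intractable. Xie et al. [16] proposed the *Pandora's Box Gittins index (PBGI)*, which applies Weitzman's index [13] to the current posterior. Their main theorem, building on Aminian et al. [1], says that a suitably tuned index policy is optimal under an expected budget, provided that the values at distinct points are independent.

Without independence, an evaluation is also useful for what it reveals about other points, and the index ignores this use. We study how much is lost.

Existing results leave this question open. Chawla et al. [4], Gergatsouli and Tzamos [8], and Bansal et al. [3] obtain constant-factor approximations for correlated boxes, including one for the posterior-updated index rule [8]. They use a minimization objective, and their benchmark must fix its order of evaluation in advance. For general priors, Xie et al. [17] show that PBGI does no worse than stopping after its first evaluation. Vu et al. [12] bound the loss of a recomputed index in terms of changes in the local values of untouched candidates, and note that their conditions are not established for general Gaussian processes. Wüthrich et al. [15] analyze variants of other acquisition functions on large domains, but compare with the global maximum, so their bounds depend on the size of the domain.

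Our comparison is with every adaptive policy. The main idea is that an evaluation can materially change the prospects of only a limited number of points. This number controls the extra budget that PBGI needs.

**Contributions.** We (i) extend the expected-budget theorem of [16] to independent blocks with arbitrary joint laws, and to Gaussian process priors, with an explicit budget factor that equals one under independence. We (ii) show that, for well-conditioned Gaussian priors, PBGI is uniformly asymptotically optimal under an almost-sure budget, with no extra budget. We (iii) prove matching lower bounds.

## 2 Cost-aware Bayesian optimization

Let $X$ be finite, let $f:X\to\mathbb R$ be a random function with finite means, and let $c:X\to(0,\infty)$ be a deterministic cost. Write $c(S)=\sum_{x\in S}c(x)$ and $\chi=c_{\max}/c_{\min}$.

### 2.1 Values and budgets

A *policy* $\pi$ evaluates distinct points one at a time, observes their values exactly, and stops after at least one evaluation. It may randomize. If $A$ is the set it evaluates, define

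$$
V(\pi)=\mathbb E\max_{x\in A}f(x),\qquad C(\pi)=\mathbb E\,c(A),\qquad V^*(B)=\sup_{\pi:\,C(\pi)\le B}V(\pi).
$$

Simple regret is $\mathbb E\max_X f-V(\pi)$, so a difference of values is also a difference of simple regrets. The benchmark $V^*(B)$ is at least the optimal value under an almost-sure budget $B$.

### 2.2 The Pandora's Box Gittins index

Let $\mathbb E_t$ denote expectation given the first $t$ evaluations, and let $M_t$ be their best value, with $M_0=-\infty$. For $\lambda>0$, the index $\alpha_t(x)$ of an unevaluated point solves

$$
\mathbb E_t\big(f(x)-\alpha_t(x)\big)^+=\lambda c(x).
$$

For $\lambda=0$, it is the posterior essential supremum of $f(x)$. Let $g_t$ be the maximum of $M_t$ and the indices of all unevaluated points. A *PBGI policy* $\pi_\lambda$ either evaluates a point with $\alpha_t(x)=g_t$, or stops, which it may do only when $M_t=g_t$. Ties may be broken in any way, including randomly.

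In this notation, Theorem 2 of [16] reads as follows. *If the values are independent and $B>c_{\min}$, then some $\pi_\lambda$ with $\lambda\ge0$ has $C(\pi_\lambda)\le B$ and $V(\pi_\lambda)=V^*(B)$.*

## 3 The Gittins index beyond independence

We begin with a model that permits arbitrary distributions, then turn to Gaussian processes, and finally to almost-sure budgets. All proofs are in Appendix A.

### 3.1 Independent blocks

Suppose that $X$ is partitioned into blocks whose value vectors are mutually independent. Within a block, both the joint law and the order of evaluation are unrestricted. Let $b(x)$ be the block containing $x$.

**Theorem 1.** *Let $K=\max_x c(b(x))/c(x)$.*

*(a) For every $\lambda>0$, every PBGI policy $\pi_\lambda$, and every policy $\pi$,*

$$
V(\pi_\lambda)-\lambda C(\pi_\lambda)\ \ge\ V(\pi)-K\lambda C(\pi).\tag{1}
$$

*(b) For every $B>c_{\min}$, some $\pi_\lambda$ with $\lambda\ge0$ has $C(\pi_\lambda)\le KB$ and $V(\pi_\lambda)\ge V^*(B)$.*

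*(c) For unit costs and blocks of size $k\ge2$, the factor $K=k$ in (b) cannot be reduced.*

With blocks of size one, (a) is Weitzman's theorem and (b) is Theorem 2 of [16].

### 3.2 Gaussian process priors

Now let $f$ be a nondegenerate Gaussian vector with arbitrary means, standard deviations $\sigma(x)$, and correlation matrix $R$. Every pair of points may be dependent, so we need a substitute for the block size. Set $\bar\rho(x,x)=0$, and for $x\ne y$ let

$$
\bar\rho(x,y)=\max_{S\subseteq X\setminus\{x,y\}}\big|\operatorname{Corr}(f(x),f(y)\mid f(S))\big|.
$$

For $u\ge1$, define

$$
\omega_u(x,y)=\min\{1,u^2\bar\rho(x,y)^2\},\qquad
\Gamma(u)=\max_y\sum_x\max\Big\{1,\frac{c(x)}{c(y)}\Big\}\,\omega_u(x,y).
$$

Roughly, $\Gamma(u)$ counts the points whose chance of a $u$-standard-deviation outcome is affected by one evaluation. The relevant value of $u$ is given by

$$
u_\lambda^2=5+2\log^+\max_x\frac{\sigma(x)}{\lambda c(x)}.
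$$

**Theorem 2.** *Let $G_\lambda=\Gamma(u_\lambda)(1+\Gamma(1))$ and*

$$
K_\lambda=1+27G_\lambda^{1/3}+320G_\lambda .
$$

*(a) For every $\lambda>0$, every $\pi_\lambda$, and every $\pi$, inequality (1) holds with $K=K_\lambda$.*

*(b) For every $B>c_{\min}$ and $\lambda_0>0$, some $\pi_\lambda$ with $\lambda\ge\lambda_0$ satisfies*

$$
C(\pi_\lambda)\le K_{\lambda_0}B,\qquad V(\pi_\lambda)\ge V^*(B)-\lambda_0K_{\lambda_0}B.
$$

*If this $\lambda$ exceeds $\lambda_0$, then $V(\pi_\lambda)\ge V^*(B)$.*

For standard priors, $\Gamma$ is bounded independently of $|X|$.

**Proposition 3.** *We always have $\Gamma(u)\le u^2\Gamma(1)$. Moreover:*

*(a) If the entrywise absolute value of $R-I$ has operator norm at most $\delta<1$, then $\Gamma(1)\le\chi\delta^2/(1-\delta)^4$.*

*(b) Suppose that $X\subset\mathbb R^d$ has pairwise distances at least $q>0$, and that $R$ comes from a Matérn or squared exponential kernel. Then $\Gamma(u)\le C\chi(1+\log u)^d$, where $C$ depends only on $d$, $q$ and the kernel.*

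For example, take unit costs, $\sigma(x)\le1$, and $\lambda_0=B^{-3}$. If $\Gamma(1)$ is bounded, the budget factor is $O(\log B)$ and the error is $O(B^{-2}\log B)$. For the kernels in (b), the factor improves to $O((\log\log B)^d)$. In case (a), it tends to one as $\delta^2\log B\to0$. This quantifies the suggestion in [16] that PBGI should be nearly optimal when the candidate points are far apart.

### 3.3 Almost-sure budgets

The next result gives PBGI no extra budget and requires it to respect the budget on every run. Its competitor still needs to respect the budget only in expectation. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $\psi(v)=\phi(v)-v\bar\Phi(v)$.

**Theorem 4.** *Let $f$ be Gaussian with $\sigma(x)\le\sigma$ for all $x$, and let $R$ have condition number at most $\kappa$. Define $n$, $L$, $v$ and $\lambda$ by*

$$
n=\lfloor B/c_{\max}\rfloor,\qquad L=48\kappa\chi^2\log n,\qquad \bar\Phi(v)=\frac1{nL},\qquad \lambda=\frac{\sigma\psi(v)}{c_{\min}}.
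$$

*Let $\hat\pi$ be any $\pi_\lambda$, halted after at most $n$ evaluations. Then $\hat\pi$ never spends more than $B$, and for $n\ge n_0(\kappa,\chi)$,*

$$
V^*(B)-V(\hat\pi)\ \le\ \sigma\,\frac{\log\log n+\log(\kappa\chi^2)+8}{\sqrt{2\log n}}.
$$

Neither the bound nor the choice of $\lambda$ depends on $|X|$ or on the prior means. The correlations need not be small. Spending any leftover budget can only improve the value.

## 4 Lower bounds

The logarithmic terms are necessary even when $R$ is within any fixed distance of the identity.

**Theorem 5.** *Fix $\delta\in(0,1)$. For every sufficiently large $B$, there is a Gaussian prior with unit costs and variances, satisfying the hypothesis of Proposition 3(a), with the following property. Let $1\le k\le\log B$. Let $\hat\pi$ always evaluate a point of largest index, using any positive values of $\lambda$ and any stopping rule. If $C(\hat\pi)\le kB$, then*

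$$
V^*(B)-V(\hat\pi)\ \ge\ \frac{\log\log B+\log(\delta^2/k)-12}{\sqrt{2\log B}}.
$$

These priors have condition number at most $(1+\delta)/(1-\delta)$. Taking $k=1$ shows that Theorem 4 is sharp up to an additive constant in the numerator. Taking $k=e^{-13}\delta^2\log B$ leaves a gap of at least $1/\sqrt{2\log B}$. Hence, for bounded $\Gamma(1)$, the factor $O(\log B)$ supplied by Theorem 2 has the optimal order. The lower bound also covers the variant of [16] in which $\lambda$ decays over time.

The construction contains points with very low means, each of which weakly tests a group of good points. An adaptive policy can screen order $\log B$ good points per evaluation, as in group testing [6]. PBGI almost never uses these tests.

## 5 Conclusion

The optimality of the Gittins index under independence extends to sharp comparisons with the fully adaptive optimum under correlation, for both expected and almost-sure budgets. Our results assume exact observations and a finite domain. They are uniform as a separated domain grows, but not as a grid is refined. We have not optimized the numerical constants, and we do not claim that the exponent $1/3$ in Theorem 2 is sharp.

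## A Theory and calculations

We run $\pi_\lambda$ and a competitor $\pi$ on the same draw of $f$. The evaluations of $\pi_\lambda$ are $x_1,\dots,x_T$. Its filtration is $\mathcal F_t$, and we include the random seeds of both policies in $\mathcal F_0$. A point is *closed at time $t$* if it is not among $x_1,\dots,x_t$. The competitor evaluates the set $A$, and $Y=\max_{x\in A}f(x)$.

Given $\mathcal F_t$, the competitor can be viewed as a deterministic policy on the closed points, under their posterior law, because its other queries have known answers. This induced policy may evaluate nothing.

### A.1 Accounting for costs

Following Weber [11] and Kleinberg et al. [9], we replace each cost by an overshoot. For $\lambda>0$, put

$$
O_t=(f(x_t)-g_{t-1})^+,\qquad U=M_T-\sum_{t\le T}O_t.
$$

Call step $t$ a *success* if $O_t>0$. Under independence the first success ends the search. Under correlation there can be several.

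**Lemma 6.** *We have $\mathbb EU=V(\pi_\lambda)-\lambda C(\pi_\lambda)$. Moreover,*

$$
U+\sum_{s<t}O_s\ge\min\{f(x_t),g_{t-1}\}\quad(1\le t\le T),\qquad U+\sum_{s\le T}O_s=g_T.\tag{2}
$$

*At a success, the minimum in (2) equals $g_{t-1}$.*

*Proof.* On $\{t\le T\}$ we have $\mathbb E_{t-1}O_t=\lambda c(x_t)$, which gives the first claim. Since $g_{s-1}\ge M_{s-1}$, we have $M_s\ge M_{s-1}+O_s$ for $s\ge2$. Therefore $M_T\ge f(x_t)+\sum_{s>t}O_s$, which rearranges to the inequality. The equality says that $M_T=g_T$. ∎

### A.2 Matching $\lambda$ to a budget

The argument of [1, 16] uses convex duality, and needs $\pi_\lambda$ to maximize a Lagrangian. This fails under correlation. We keep their idea of randomizing between two tie-breaking rules, but find $\lambda$ by connectedness.

**Lemma 7.** *For any prior with finite means, any $\lambda_0\ge0$, and any $B'>c_{\min}$, some $\pi_\lambda$ with $\lambda\ge\lambda_0$ has $C(\pi_\lambda)\le B'$, with equality if $\lambda>\lambda_0$.*

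*Proof.* Fix versions of the posteriors that have finite means. At a history $h$, let $W^+_\lambda(h)$ be the maximum, over the actions that PBGI allows, of the following quantity: zero for stopping, and $c(x)+\mathbb E[W^+_\lambda(h,x,f(x))\mid h]$ for evaluating $x$. Define $W^-_\lambda(h)$ in the same way using minima. These finite recursions give the expected remaining costs of two PBGI policies. Write $W^\pm_\lambda$ for their initial values. An initial coin toss attains every expected cost in $[W^-_\lambda,W^+_\lambda]$.

At each history, the indices are continuous in $\lambda\in[0,\infty)$ as extended real numbers. So an action that is allowed along a sequence $\lambda_j\to\lambda$ is also allowed at $\lambda$. All costs are bounded by $c(X)$. Backward induction and Fatou's lemma therefore show that $W^+$ is upper semicontinuous in $\lambda$ and $W^-$ is lower semicontinuous.

As $\lambda\to\infty$, we have $\alpha_0(x)=\mathbb Ef(x)-\lambda c(x)+o(1)$, and every index after one observation tends to $-\infty$. Thus PBGI eventually starts at a cheapest point, and then stops with probability tending to one. Hence $W^+_\lambda\to c_{\min}<B'$.

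If $W^-_{\lambda_0}\le B'$, take $\lambda=\lambda_0$. Otherwise, $\{\lambda\ge\lambda_0:W^+_\lambda\ge B'\}$ and $\{\lambda\ge\lambda_0:W^-_\lambda\le B'\}$ are nonempty closed sets covering $[\lambda_0,\infty)$. They must intersect, and at a common point the cost $B'$ is attainable. ∎

### A.3 Independent blocks

*Proof of Theorem 1.* (a) Fix a block $b$, and let $\mathcal H_t$ be $\mathcal F_t$ enlarged by all values outside $b$. The closed points of $b$ have the same posterior under $\mathcal H_t$ as under $\mathcal F_t$.

For $x\in b$, let $\tau_x$ be the first $t\ge0$ such that $t=T$, or $x_{t+1}=x$, or step $t+1$ is a success outside $b$. This is an $\mathcal H$-stopping time at which $x$ is closed. Therefore

$$
D_b=\sum_{x\in b}(f(x)-\alpha_{\tau_x}(x))^+
\quad\text{satisfies}\quad \mathbb E[D_b\mid\mathcal H_0]=\lambda c(b).
$$

In each of the three cases defining $\tau_x$, (2) gives

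$$
U+\sum_{s\le\tau_x}O_s\ge\min\{f(x),\alpha_{\tau_x}(x)\}.
$$

Each success $s\le\tau_x$ occurs at some $y\in b\setminus\{x\}$ with $\tau_y=s-1$. So $O_s$ is the term of $D_b$ indexed by $y$. It follows that $f(x)-U\le D_b$ for every $x\in b$.

Whether $A$ meets $b$ is determined by the seeds and the values outside $b$, so it is $\mathcal H_0$-measurable. Consequently,

$$
\mathbb E(Y-U)\le\sum_b\lambda c(b)\,\mathbb P(A\cap b\ne\varnothing)\le K\lambda C(\pi).
$$

By Lemma 6, this is (1).

(b) Apply Lemma 7 with $\lambda_0=0$ and $B'=KB$. If $\lambda>0$, the claim follows from (1). If $\lambda=0$, the policy stops only when no closed point can be better, so its value is $\mathbb E\max_Xf$.

(c) Take $N$ blocks, each with independent Bernoulli$(p)$ variables $I_1,\dots,I_k$, and let $0<\eta<1/2$. Point $i\ge2$ has value $I_i$. Point 1 has value $(1-\eta)I_1-\eta\sum_{i\ge2}2^{-i}I_i$, which reveals the whole block.

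For an integer $B\le N$, evaluate point 1 in $B-1$ blocks, and then evaluate a revealed point of value one if there is any. This gives

$$
V^*(B)\ge(1-\eta)\big(1-(1-p)^{k(B-1)}\big).
$$

Point 1 has value at most $(1-\eta)I_1$, so PBGI evaluates no such point until all $N(k-1)$ others are exhausted. If $C(\pi_\lambda)\le K'B$, Markov's inequality gives $V(\pi_\lambda)\le pK'B+K'B/N$. For $K'<k$, this is below $V^*(B)$ once we choose $\eta$ small, $B$ large, $p$ small and $N$ large, in that order. ∎

### A.4 Gaussian process priors

The first lemma limits how far a policy's behavior can depend on a value it has not observed. It is a change-of-measure argument of the kind used for bandit lower bounds [2, 10].

**Lemma 8.** *Let $f$ be nondegenerate Gaussian, let $Z$ be the standardized value at $x$, and write $\mathbb P^z=\mathbb P(\cdot\mid Z=z)$. Consider a deterministic policy that evaluates $y_1,y_2,\dots$ and never evaluates $x$. Let $\rho_s$ be the correlation of $f(x)$ and $f(y_s)$ given its earlier observations. For every event $E$ determined by its observations and every $\eta\in(0,1]$,*

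$$
\mathbb P^z(E)\le(1+\eta)\mathbb P(E)+\frac{16}{\eta}\,\mathbb E\sum_s\min\{1,(1+z^2)\rho_s^2\},\tag{3}
$$

$$
\mathbb E[Z^2\mathbf 1_E]\le\mathbb P(E)+\mathbb E\sum_s\rho_s^2.\tag{4}
$$

*Proof.* When any such policy stops, the posterior of $Z$ is $N(m,1-r)$, where

$$
r=1-\prod_s(1-\rho_s^2)\le\sum_s\rho_s^2.
$$

The tower property gives $\mathbb Em=0$ and $\mathbb Em^2=\mathbb Er$. Since $\mathbb E[Z^2\mathbf 1_E]=\mathbb E[(m^2+1-r)\mathbf 1_E]$, we obtain (4).

For (3), let $J$ be the expected sum on its right side. Halt the policy just before a step that would make $(1+z^2)\sum_s\rho_s^2$ exceed $1/2$. This is possible because $\rho_s$ is known before step $s$. The event $F$ that such a halt occurs has $\mathbb P(F)\le2J$. For the halted policy, $r\le1/2$ and $(1+z^2)\mathbb Er\le J$.

By Bayes' rule, the likelihood ratio $\Lambda$ of the halted history under $\mathbb P^z$ relative to $\mathbb P$ satisfies

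$$
-2\log\Lambda=\log(1-r)+\frac{(z-m)^2}{1-r}-z^2\le-r+(1+2r)(z-m)^2-z^2.
$$

Using $\mathbb E(z-m)^2=z^2+\mathbb Er$, we get

$$
\mathbb E[-\log\Lambda]\le\mathbb E[r(z-m)^2]\le2z^2\mathbb Er+\mathbb Em^2\le2J.
$$

Hence $\mathbb E(\sqrt\Lambda-1)^2=2\,\mathbb E(1-\sqrt\Lambda)\le\mathbb E[-\log\Lambda]\le2J$.

The event $E\cup F$ is determined by the halted history. The triangle inequality in $L^2(\mathbb P)$ now gives

$$
\sqrt{\mathbb P^z(E)}\le\sqrt{\mathbb P(E\cup F)}+\sqrt{2J}\le\sqrt{\mathbb P(E)}+\sqrt{8J}.
$$

Squaring and using $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$ proves (3). ∎

Write $u=u_\lambda$. Suppose that $x$ is closed at a stopping time $t$, and that an $\mathcal F_t$-measurable threshold $a$ has $e:=\mathbb E_t(f(x)-a)^+\ge\lambda c(x)$. Weight the posterior by $(f(x)-a)^+/e$. By Lemma 11(c) below, the weighted law $\nu$ of the standardized value at $x$ satisfies

$$
\int(1+z^2)\,\nu(dz)\le u^2.\tag{5}
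$$

Apply (3) to the competitor halted just before it evaluates $x$, with $E=\{x\in A\}$, and integrate against $\nu$. By concavity of $\min\{1,\cdot\}$,

$$
\mathbb E_t\big[(f(x)-a)^+\mathbf 1_{x\in A}\big]\le e\,\mathbb E_t\Big[(1+\eta)\mathbf 1_{x\in A}+\frac{16}\eta\sum_s\min\{1,u^2\rho_s^2\}\Big].\tag{6}
$$

The last sum is at most $\sum_{y\in A}\omega_u(x,y)$.

Next we need a replacement for the notion of a success outside the block of $x$. We use a success that does not make $x$ appreciably more attractive. Fix $\eta\in(0,1]$, and let $\beta_t(x)\le\alpha_t(x)$ be the index computed with $(1+\eta)\lambda$ in place of $\lambda$. Let $\tau_x$ be the first $t\ge0$ such that

1. $t=T$, or
2. $x_{t+1}=x$, or
3. step $t$ is a success and $\beta_t(x)\le g_{t-1}$.

This is an $\mathcal F$-stopping time at which $x$ is closed. For $1\le t\le T$, let $E_t$ be the event that some $x\in A$, closed at time $t$, has $\min\{f(x),\beta_t(x)\}>g_{t-1}$.

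**Lemma 9.** *On every run,*

$$
Y-U\le\sum_{x\in A}\big(f(x)-\beta_{\tau_x}(x)\big)^++\sum_{t\le T}O_t\mathbf 1_{E_t}.
$$

*Proof.* Fix $x\in A$, and write $\tau=\tau_x$ and $U'=U+\sum_tO_t\mathbf 1_{E_t}$. It suffices to show that $U'\ge\min\{f(x),\beta_\tau(x)\}$.

Suppose that $E_s$ fails at some success $s\le\tau$, and take the first such $s$. Then $U'\ge g_{s-1}$ by (2). Since $x$ is closed at time $s$, either $f(x)\le g_{s-1}$ or $\beta_s(x)\le g_{s-1}$. In the latter case $\tau=s$. Either way the claim holds.

Otherwise, $U'\ge U+\sum_{s\le\tau}O_s$. In cases 1, 2 and 3, (2) bounds this below by $g_T$, by $\min\{f(x),\alpha_\tau(x)\}$, and by $g_{\tau-1}$, respectively. Each is at least $\min\{f(x),\beta_\tau(x)\}$. ∎

It remains to charge the second sum to the competitor's costs.

**Lemma 10.** *We have $\mathbb E\sum_{t\le T}O_t\mathbf 1_{E_t}\le288\,\eta^{-2}G_\lambda\,\lambda C(\pi)$.*

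*Proof.* For $w\ge1$, define

$$
\theta_w(x',y)=\omega_w(x',y)+\sum_x\omega_w(x',x)\,\omega_1(x,y).
$$

This is concave and nondecreasing in $w^2$. Since $\omega$ is symmetric, the definition of $\Gamma$ gives

$$
\sum_y\theta_u(x',y)\le G_\lambda,\qquad\sum_{x'}c(x')\theta_u(x',y)\le G_\lambda c(y).\tag{7}
$$

Condition on $\mathcal F_{t-1}$, on the event $t\le T$. Let $Z_x$ be the standardized posterior value of a closed point $x$. Put $Z=Z_{x_t}$ and $\rho_x=\operatorname{Corr}(Z_x,Z)$.

*Part I: a necessary condition for $E_t$.* Let $x$ witness $E_t$. At time $t-1$, let $\mu$ and $s$ be the posterior mean and standard deviation of $f(x)$, and write $\alpha_{t-1}(x)=\mu+sv$. Then $s\psi(v)=\lambda c(x)$.

Step $t$ shifts the mean by $s\rho_xZ$ and does not increase the variance. Since $\beta_t(x)>g_{t-1}\ge\alpha_{t-1}(x)$, Lemma 11(b) gives

$$
(1+\eta)\lambda c(x)<\mathbb E_t(f(x)-\alpha_{t-1}(x))^+\le s\psi(v-\rho_xZ)\le\lambda c(x)\,e^{|\rho_xZ|(v^++3)}.
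$$

Also $f(x)>\alpha_{t-1}(x)$, so $v^+\le|Z_x|$. As $\log(1+\eta)\ge\eta/2$, we conclude that

$$
|\rho_xZ|\,(|Z_x|+3)>\eta/2.\tag{8}
$$

*Part II: conditioning on $Z=z$.* Put $w^2=1+z^2$. Let $\pi^z$ imitate the competitor, except that it never evaluates $x_t$ and uses the value corresponding to $Z=z$ instead. Let $A^z$ be the set of closed points that $\pi^z$ evaluates. Let $E^z$ be the event that some $x\in A^z$ satisfies (8) with $z$ in place of $Z$.

This event is determined by the observations of $\pi^z$. Under $\mathbb P^z_{t-1}$ the imitation is exact, so $\mathbb P^z_{t-1}(E_t)\le\mathbb P^z_{t-1}(E^z)$.

Treating $|\rho_xz|\ge1$ and $|\rho_xz|<1$ separately, and using $(|Z_x|+3)^2\le4(Z_x^2+3)$, we have

$$
\mathbf 1\{|\rho_xz|(|Z_x|+3)>\eta/2\}\le16\eta^{-2}\,\omega_w(x_t,x)\,(Z_x^2+3).
$$

Inequality (4), applied to $\pi^z$ halted just before it evaluates $x$, gives

$$
\mathbb E_{t-1}\big[(Z_x^2+3)\mathbf 1_{x\in A^z}\big]\le\mathbb E_{t-1}\Big[4\cdot\mathbf 1_{x\in A^z}+\sum_{y\in A^z}\omega_1(x,y)\Big].
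$$

A union bound over $x$ yields $\mathbb P_{t-1}(E^z)\le64\eta^{-2}\,\mathbb E_{t-1}\sum_{y\in A^z}\theta_w(x_t,y)$. Now apply (3) to $\pi^z$ at the point $x_t$, with its parameter equal to one:

$$
\mathbb P^z_{t-1}(E_t)\le2\,\mathbb P_{t-1}(E^z)+16\,\mathbb E_{t-1}\sum_{y\in A^z}\omega_w(x_t,y)\le\frac{144}{\eta^2}\,\mathbb E_{t-1}\sum_{y\in A^z}\theta_w(x_t,y).
$$

*Part III: summation.* If $x_t\notin A$, then $A^z\subseteq A$. The last sum is therefore at most

$$
\sum_{y\in A}\theta_w(x_t,y)+\mathbf 1_{x_t\in A}\sum_{y\in X}\theta_w(x_t,y),
$$

which depends on $z$ only through $w$. Let $\nu$ be the law of $Z$ weighted by $O_t/(\lambda c(x_t))$. Jensen's inequality, (5) and (7) give

$$
\mathbb E_{t-1}[O_t\mathbf 1_{E_t}]=\lambda c(x_t)\int\mathbb P^z_{t-1}(E_t)\,\nu(dz)\le\frac{144\lambda c(x_t)}{\eta^2}\,\mathbb E_{t-1}\Big[\sum_{y\in A}\theta_u(x_t,y)+G_\lambda\mathbf 1_{x_t\in A}\Big].
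$$

Take expectations and sum over $t\le T$. The points $x_t$ are distinct, so by (7) each of the two terms contributes at most $144\eta^{-2}G_\lambda\lambda C(\pi)$. ∎

*Proof of Theorem 2.* Apply (6) at time $\tau_x$ with $a=\beta_{\tau_x}(x)$, so that $e=(1+\eta)\lambda c(x)$, and sum over $x$. This shows that the first sum in Lemma 9 has expectation at most

$$
\big((1+\eta)^2+32\Gamma(u)/\eta\big)\lambda C(\pi).
$$

Together with Lemma 10, we get

$$
\mathbb E(Y-U)\le\big(1+3\eta+320G_\lambda/\eta^2\big)\lambda C(\pi).
$$

Choose $\eta=\min\{1,6G_\lambda^{1/3}\}$, or let $\eta\to0$ if $G_\lambda=0$. Lemma 6 then gives (a).

For (b), apply Lemma 7 with $B'=K_{\lambda_0}B$, and use (a) with $K_\lambda\le K_{\lambda_0}$. This gives $V(\pi_\lambda)\ge V^*(B)-\lambda(B'-C(\pi_\lambda))$. The last term vanishes if $\lambda>\lambda_0$, and is at most $\lambda_0B'$ otherwise. ∎

### A.5 Almost-sure budgets

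*Proof of Theorem 4.* Rescale so that $\sigma=1$, and keep $M_t$ and $g_t$ constant after time $T$. All asymptotics are as $n\to\infty$ and depend only on $\kappa$ and $\chi$. Normal tail estimates give $v^2=2\log n+O(\log\log n)$ and $\log(1/\psi(v))=(1+o(1))\log n$. In particular, $u_\lambda^2\le3\log n$ for large $n$.

*Part I: the largest index bounds the optimal value.* Conditioning a Gaussian with covariance $R$ leaves the covariance at most $\lambda_{\max}(R)I$, and leaves each remaining variance at least $\lambda_{\min}(R)$. So every conditional correlation matrix $R'$ has norm at most $\kappa$. Hence $R'^2\preceq\kappa R'$, which gives $\sum_{x\ne y}(R'_{xy})^2\le\kappa-1$.

Apply (6) at time $\min\{t,T\}$ with $\eta=1$ and $a$ equal to the index, and sum over closed $x$. Each step of the competitor contributes squared correlations totaling at most $\kappa-1$. So if $C(\pi)\le B$,

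$$
\mathbb E(Y-g_t)^+\le\big(2+16u_\lambda^2\chi(\kappa-1)\big)\lambda B\le L(n+1)\psi(v)\le\frac{1+1/n}{v}=:\varepsilon,
$$

where the last inequality is Lemma 11(a). Therefore

$$
\mathbb Eg_t\ge V^*(B)-\varepsilon\qquad\text{for all }t\ge0.\tag{9}
$$

*Part II: progress in one step.* Let $t<T$, and let $x_{t+1}$ have posterior mean $\mu$ and standard deviation $s\le1$. Put

$$
e(\Delta)=\mathbb E_t(f(x_{t+1})-g_t+\Delta)^+=s\,\psi\Big(\frac{g_t-\mu-\Delta}{s}\Big).
$$

Then $e(0)=\lambda c(x_{t+1})\ge\psi(v)$, and $e'=\bar\Phi(\psi^{-1}(e/s))\ge\bar\Phi(\psi^{-1}(e))$. Since $\psi'=-\bar\Phi$, the derivative of $\psi^{-1}(e(\Delta))$ is at most $-1$. Thus $e(\Delta)\ge\psi(v-\Delta)$ for $\Delta\ge0$. It follows that for $t\ge1$,

$$
\mathbb E_t[M_{t+1}-M_t]\ge\psi\big(v-(g_t-M_t)\big)-\psi(v).
$$

This remains true for $t\ge T$, where both sides vanish.

Define the nondecreasing sequence $z_t=v+\varepsilon+\mathbb EM_t-V^*(B)$. Since $\psi$ is convex and decreasing, Jensen's inequality and (9) give

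$$
z_{t+1}-z_t\ge\psi(z_t)-\psi(v).\tag{10}
$$

At $t=0$ we have $\psi(g_0-\mu)\ge e(0)\ge\psi(v)$, so $g_0-\mu\le v$. By (9), $z_1\ge0$.

*Part III: solving the recursion.* We claim that

$$
v^2-z_n^2\le2\log(10L).\tag{11}
$$

We may assume $z_n\le v$. By Lemma 11(a), both $-(\log\psi)'(z)$ and $-(\log\bar\Phi)'(z)$ are at least $z$. So (11) follows if either $\psi(z_n)\le2\psi(v)$ or $\bar\Phi(z_n)\le10L\bar\Phi(v)$.

Suppose the first inequality fails. Then (10) gives $z_{t+1}-z_t\ge\psi(z_t)/2$ for $t<n$. Since $1/\bar\Phi$ is convex, Lemma 11(a) and (b) give

$$
\frac1{\bar\Phi(z_{t+1})}-\frac1{\bar\Phi(z_t)}\ge\frac{\phi(z_t)\psi(z_t)}{2\bar\Phi(z_t)^2}\ge\frac{\max\{z_t,3/4\}}{2(z_t+3)}\ge\frac1{10}.
$$

Hence $\bar\Phi(z_n)\le10/n=10L\bar\Phi(v)$, which proves (11). Finally,

$$
V^*(B)-\mathbb EM_n=\varepsilon+v-z_n\le\varepsilon+v-\sqrt{v^2-2\log(10L)}=\frac{1+\log(10L)+o(1)}{\sqrt{2\log n}}.
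$$

Since $1+\log480<8$, the theorem follows. ∎

### A.6 The lower bound

*Proof of Theorem 5.* Let $w=\sqrt{\log B}$, and let $m=2^J$ be the largest power of two not exceeding $\delta^2w^2/64$. The points are the nodes of $n=\lfloor B/2\rfloor$ complete binary trees, each with $m$ leaves. Leaves have mean zero. Internal nodes have mean $-\mu$, where $\mu>0$ is chosen below.

Put $a_j=4\sqrt{j+1}$. An internal node at depth $j$ has correlation $a_j/w$ with each leaf below it. All other pairs are uncorrelated. The leaf-by-internal-node block $H$ of $R$ is nonnegative, and bounding the row sums of $HH^\top$ gives

$$
\|R-I\|^2=\|HH^\top\|\le\sum_{j<J}2^{J-j}a_j^2/w^2\le64m/w^2\le\delta^2.
$$

So $R$ is positive definite and satisfies the hypothesis of Proposition 3(a). The leaves are mutually independent, and so are the internal nodes.

*Part I: a screening policy.* Evaluate every root. Whenever an evaluated internal node at depth $j$ has standardized value above $a_j/2$, evaluate both of its children. At the end, evaluate one fixed leaf if it has not been evaluated yet.

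A node passes its test with probability at most $e^{-2}$. The expected cost is therefore at most $1+n/(1-2e^{-2})\le B$.

Given that a leaf has value $z\ge w$, its ancestor at depth $j$ has a standardized value with mean at least $a_j$ and variance at most one. That ancestor fails its test with probability at most $e^{-2(j+1)}$. These bounds sum to less than $1/4$.

For $\ell\ge w$ and large $B$, Bonferroni's inequality shows that a given tree yields an evaluated leaf above $\ell$ with probability at least

$$
\tfrac34m\bar\Phi(\ell)-\tfrac12m^2\bar\Phi(\ell)^2\ge\tfrac12m\bar\Phi(\ell).
$$

Put $N=nm/2\ge\delta^2B\log B/768$, and define $q$ by $\bar\Phi(q)=1/N$. Then $q/w\to\sqrt2$. The trees are independent, so for $w\le\ell\le q$,

$$
\mathbb P(Y\le\ell)\le e^{-N\bar\Phi(\ell)}\le\exp\big(-e^{w(q-\ell)}\big)\le e^{-w(q-\ell)}.
$$

The integral of this bound over $[w,q]$ is at most $1/w$. Since $Y$ is at least the value of the fixed leaf, the Cauchy–Schwarz inequality gives

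$$
\mathbb E(w-Y)^+\le\sqrt{(1+w^2)\,\mathbb P(Y\le w)}\le1/w
$$

for large $B$. Hence $V^*(B)\ge q-\mathbb E(q-Y)^+\ge q-2/w$.

*Part II: index policies.* Define $q'$ by $\bar\Phi(q')=1/(kB)$. Consider a policy that evaluates only leaves, at expected cost at most $kB$. Its decision to evaluate a leaf is independent of that leaf's value. Its value is therefore at most $q'+kB\psi(q')\le q'+1/q'$.

The index is strictly increasing in the posterior mean and nondecreasing in the variance. So $\hat\pi$ starts at a leaf. It can first choose an internal node only when all leaves are exhausted, or when some internal node has nonnegative posterior mean.

Let $F_\mu$ be the event that some internal node exceeds some leaf, or has nonnegative conditional mean given some set of leaves. This event does not depend on the policy, and $\mathbb P(F_\mu)\to0$ as $\mu\to\infty$. Halting $\hat\pi$ before its first internal node does not change its reward outside $F_\mu$. On $F_\mu$, the change is at most twice the largest absolute standardized value. For $\mu$ large enough, all the policies in question thus satisfy $V(\hat\pi)\le q'+2/q'$.

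*Part III: comparison.* Between $q$ and $q'$, the hazard rate $\phi/\bar\Phi$ equals $\sqrt{2\log B}\,(1+O(\log\log B/\log B))$. Uniformly over $1\le k\le\log B$, we obtain

$$
V^*(B)-V(\hat\pi)\ge q-q'-\frac2w-\frac2{q'}=\frac{\log(N/(kB))-2\sqrt2-2+o(1)}{\sqrt{2\log B}}.
$$

Since $\log768+2\sqrt2+2<12$, the theorem follows. ∎

### A.7 Auxiliary results on Gaussian distributions

The following estimates are standard. We include them to fix the constants.

**Lemma 11.**

*(a) For $v\ge0$, we have $\phi(v)/\bar\Phi(v)\ge\max\{v,3/4\}$ and $\bar\Phi(v)/\psi(v)\ge v$.*

*(b) For all $v$, we have $\bar\Phi(v)/\psi(v)\le v^++3$. Hence $\psi(v-h)\le\psi(v)e^{|h|(v^++3)}$ for all $h$.*

*(c) If $0<s\le\sigma(x)$ and $s\psi(v)\ge\lambda c(x)$, then the law $\nu(dz)=(z-v)^+\phi(z)\,dz/\psi(v)$ satisfies $\int(1+z^2)\,d\nu\le u_\lambda^2$.*

*Proof.* The normal hazard rate $\phi/\bar\Phi$ is increasing, exceeds $v$, and equals $\sqrt{2/\pi}$ at zero. So the mean excess $\psi/\bar\Phi$ is decreasing, and is at most $1/v$ for $v>0$. This proves (a).

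For standard normal $Z$, we have $0\le\mathbb E[((Z-v)^+)^3]=(v^2+3)\psi(v)-\phi(v)$. Also $\psi(v)\ge\phi(v)$ for $v\le0$. Thus $\phi(v)/\psi(v)\le(v^+)^2+3$ for all $v$.

For $v\ge1$, the identity $v\bar\Phi=\phi-\psi$ now gives $\bar\Phi/\psi\le v+2$. Monotonicity gives the bound $3$ for $v\le1$. Integrating $-(\log\psi)'=\bar\Phi/\psi$ completes (b).

Integration by parts gives $\mathbb E[(Z^2-1)(Z-v)^+]=\phi(v)$, so

$$
\int(1+z^2)\,d\nu=2+\phi(v)/\psi(v)\le5+(v^+)^2.
$$

If $v>0$, then $e^{-v^2/2}\ge\psi(v)\ge\lambda c(x)/\sigma(x)$. This proves (c). ∎

*Proof of Proposition 3.* The first claim follows from $\omega_u\le u^2\omega_1$. For the rest, standardize $f$, so that all conditional variances are at least $\lambda_{\min}(R)$.

(a) Put $W=R-I$, and let $|W|$ be its entrywise absolute value. For distinct $x,y\notin S$, the conditional covariance given $f(S)$ is $W_{xy}-W_{xS}(I+W_{SS})^{-1}W_{Sy}$. By a Neumann series, its absolute value is at most the $(x,y)$ entry of $\sum_{j\ge1}|W|^j$, whatever $S$ is. The columns of this matrix have Euclidean norm at most $\delta/(1-\delta)$. Since $\lambda_{\min}(R)\ge1-\delta$, the claim follows.

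(b) We use the following consequence of [14, Theorem 12.3]. For a stationary kernel with a continuous, strictly positive Fourier transform, and points at pairwise distances at least $q$, we have $\lambda_{\min}(R)\ge a>0$, where $a$ depends only on $d$, $q$ and the kernel. Both kernel families qualify, and both decay at least exponentially.

To transfer this decay to conditional covariances, we use the exponential weights of Combes and Thomas [5]; compare also [7]. Fix $y$, let $D=\operatorname{diag}(e^{\vartheta\|x-y\|})$, and put $\tilde R=DRD^{-1}$. Then

$$
|\tilde R_{xx'}-R_{xx'}|\le|R_{xx'}|\big(e^{\vartheta\|x-x'\|}-1\big).
$$

A ball of radius $r$ contains at most $(1+2r/q)^d$ points. Bounding row and column sums, we find $\vartheta>0$ and $C_1$, independent of $X$ and $y$, such that $\|\tilde R-R\|\le a/2$ and $\|\tilde R\|\le C_1$.

Every principal submatrix of $\tilde R$ then has an inverse of norm at most $2/a$. So every Schur complement of $\tilde R$ has norm at most $C_2=C_1+2C_1^2/a$. Its $(x,y)$ entry is $e^{\vartheta\|x-y\|}$ times the corresponding conditional covariance. Therefore

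$$
\bar\rho(x,y)\le(C_2/a)\,e^{-\vartheta\|x-y\|}.
$$

Sum $\min\{1,u^2\bar\rho(x,y)^2\}$ over $x$, splitting at radius $(1+\log u)/\vartheta$. The packing bound shows that both parts are $O((1+\log u)^d)$. The cost weights are at most $\chi$, which proves (b). ∎
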